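# Parallel Linear Programming in Fixed Dimension: The Constant Is Essentially Quadratic on an Algebraic PRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear programming with $d$ variables and $n$ constraints, where $n$ is sufficiently large in terms of $d$, on a probabilistic CRCW PRAM that handles real numbers by arithmetic operations and sign tests. For every fixed $\epsilon>0$, the problem can be solved by $n$ processors in $O(d^{2+\epsilon})$ time, and by $nd^{\epsilon}$ processors in $O(d^2\log^2 d)$ time. The answer is never wrong, and the time bound fails with probability at most $e^{-n^{1-\epsilon}}$. The exponent 2 is optimal in this model: for large $d$, any fixed polynomial number of processors needs $\Omega(d^2)$ time, even to decide feasibility with error probability $1/3$.

## 1. Introduction

A linear program in fixed dimension asks for the minimum of a linear function over the intersection of $n$ halfspaces in $R^d$, where $d$ stays constant as $n$ grows. It is solvable in linear time by a theorem of Megiddo [14], and Clarkson [4] obtained expected time $O(d^2n)$ for large $n$. Deterministic parallel algorithms with $poly(\log\log n)$ time were given by Ajtai and Megiddo [1] and by Goodrich [8]. Alon and Megiddo [2] showed that randomization makes the parallel time independent of $n$. They use $2nd/\log^2d$ processors and $O(d^2\log^2d)$ time, which amounts to $O(d^3)$ time on $n$ processors. Their time bound fails with probability $e^{-\Omega(n^{1/(16d)})}$, and they outline an improvement to $e^{-\Omega(n^{1/16})}$. To our knowledge theirs is still the fastest algorithm (see also [10]). The recent strongly polynomial algorithms (see [12]) are sequential.

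Here we determine the exponent of $d$ in the parallel time. Both of our results concern algebraic PRAMs and require $n$ to be sufficiently large in terms of $d$.

First, we reduce the number of processors needed for time $O(d^2\log^2 d)$ to $nd^\epsilon$, the time on $n$ processors to $O(d^{2+\epsilon})$, and the failure probability to $e^{-n^{1-\epsilon}}$.

Second, we prove unconditionally that $n^\kappa$ processors need $\Omega(d^2/\kappa^3)$ time once $d$ exceeds a constant multiple of $\kappa^2$. The proof charges only for steps in which signs are tested. Our algorithm has $O(d^2)$ such steps, so in this measure it is optimal up to a constant factor among constant-time algorithms.

Like that of [2], our algorithm implements Clarkson's reweighting scheme. We postpone the weight updates so that they become a matrix product, and we select samples by a tournament.

Earlier lower bounds for linear programming include those of Mulmuley [15] for PRAMs without bit operations in unbounded dimension, and those of Assadi, Karpov and Zhang [3] for streaming and communication in the plane. We know of no earlier bound that is superlinear in $d$ in the present setting. One of our tools, Proposition 4.1, adapts Rossman's argument [17] that small constant-depth circuits overlook a planted structure; see [19] for related results on planted zero sums. Our use of decoy constraints resembles Rivest's chaffing [16].

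Section 2 fixes the model and recalls the facts we need about linear programs. Section 3 contains the algorithm and Section 4 the lower bound. Standard tools are collected in the Appendix.

## 2. Preliminaries

### 2.1 The machine

The cells and registers of an *algebraic CRCW PRAM* hold integers or reals. In one step each processor executes one instruction. Reals are obtained from the input, from constants and from integers by $+,-,\times$ and division by nonzero numbers. A real affects an integer, an address or a branch only through a *sign test*.

The algorithm uses the usual operations on $O(\log n)$-bit integers, uniform random integers of that length, and arbitrary resolution of write conflicts. The lower bound permits any operations on integers, unlimited memory, priority resolution of write conflicts, and programs that depend on $n$ and $d$.

### 2.2 The form of the output

The problem is to minimize $c\cdot x$ subject to $a_i\cdot x\ge b_i$ for $i\in[n]=\{1,\dots,n\}$, where $d\ge 2$. We use the following facts from [2, Section 2].

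If the constraints in $S\subseteq[n]$ are feasible, then for all large $t$ the minimizer of $f_t(x)=t\,c\cdot x+\frac12\|x\|^2$ subject to them has the form $u^S+tv^S$. We call this the *ray* of $S$. The ray of $[n]$ gives an optimal solution or exhibits unboundedness, and is the required output.

Every feasible $S$ has a *basis*. This is a subset with linearly independent normals and the same ray, whose constraints are tight on the ray and have nonnegative Lagrange multipliers for large $t$. The ray and the multipliers are obtained by inverting the Gram matrix of the basis.

Let $V(S)$ be the set of constraints that the ray of $S$ violates for all large $t$. Membership of $i$ is decided by the signs of $a_i\cdot v^S$ and $a_i\cdot u^S-b_i$. For infeasible $S$ put $V(S)=\emptyset$.

### 2.3 Two fundamental properties

Given positive weights on the constraints, let $\phi(S)$ be the fraction of the total weight that lies in $V(S)$. The next statements go back to Clarkson [4]. The symmetry argument is as in [6].

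**Proposition 2.1.**

(i) *Some set $Z$ of at most $d+1$ constraints meets every nonempty $V(S)$.*

(ii) *If $S$ consists of $m$ independent draws, with probabilities proportional to the weights, then $E\,\phi(S)\le (d+1)/(m+1)$.*

*Proof:* (i) If the problem is infeasible, Helly's theorem gives an infeasible $Z$, and every ray violates one of its members. Otherwise let $Z$ be a basis of $[n]$. For large $t$, the minimum of $f_t$ subject to $S$ is at most its minimum subject to $Z$. So if the ray of $S$ satisfies $Z$, then by strict convexity it is the ray of $Z$, and $V(S)=\emptyset$.

(ii) Apply (i) to the program formed by $m+1$ draws. A draw that is violated by the ray of the other $m$ must belong to $Z$, so there are at most $d+1$ such draws. Each draw has this property with probability $E\,\phi(S)$. ∎

## 3. The algorithm

Fix $0<\epsilon<1$ and put
$$h=\lceil 8/\epsilon\rceil,\qquad g=\lfloor n^{1/(h+8)}\rfloor,\qquad r=\lfloor g^{1/d}\rfloor .$$
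In this section the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\epsilon$, while those in $O_d(\cdot)$ may also depend on $d$.

All weights $w_i$ start at 1. An *iteration* selects a set $S$. If $S$ is infeasible the algorithm stops, and otherwise the weights in $V(S)$ are multiplied by $r$. The iteration is *successful* if $\phi(S)\le 1/r$.

**Proposition 3.1.** *Let $T_0=2(h+8)d(d+1)$. If all iterations are successful, then one of the first $T_0$ selects a set with $V(S)=\emptyset$.*

*Proof:* A successful iteration at most doubles the total weight. If no $V(S)$ is empty, then Proposition 2.1(i) gives a member of $Z$ whose weight reaches $r^{T_0/(d+1)}=n^{2-o(1)}$. For large $n$ this exceeds $2^{T_0}n$. ∎

The iterations are grouped into *batches* of $d$. The stored weights $\bar w_i$ are brought up to date only at the end of a batch. At that time we also check whether one of the rays of the batch violates no constraint, and if so we output it. The algorithm starts afresh if $T_0$ iterations have produced no output, or if a stored weight exceeds $n^2$. Neither happens when all iterations are successful.

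### 3.1 The end of a batch

**Proposition 3.2.** *With $p\ge n$ processors, the end of a batch takes $O(d+d^{1+\epsilon}n/p)$ steps, of which $O(d)$ contain sign tests.*

*Proof:* Multiply the $n\times(d+1)$ matrix with rows $(a_i,b_i)$ by the matrix whose $2d$ columns are $(u^S,-1)$ and $(v^S,0)$, for the sets $S$ of the batch. By Proposition 5.2 this takes $O(\log d+d^{1+\epsilon}n/p)$ steps and no tests. One processor per constraint then examines its $2d$ signs, updates its weight, and flags the rays that violate it. ∎

### 3.2 Drawing a constraint

Inside a batch the current weights are not stored, but we can still sample from them. Let $w$ denote their sum.

**Proposition 3.3.** *After $O(1)$ steps of preparation by $n$ processors at the start of a batch, $O_d(g)$ processors can make a* draw *in $O(\log d)$ steps, $O(1)$ of them with sign tests. A draw returns constraint $i$ with probability $\alpha w_i/w$ and is otherwise blank. The number $\alpha\ge 1/(2g^2)$ is the same for all draws of an iteration.*

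*Proof:* Split the constraints into blocks of length $g$, and let $M_\beta$ be the largest stored weight in block $\beta$. The stored weights are powers of $r$ with exponents $O(d)$. Hence the $M_\beta$ are found in constant time by marking the exponents present in each block and comparing all pairs of marks.

By Proposition 5.1(iii), $n$ processors compute integers $0=B_0,B_1,\dots$ with $B_\beta-B_{\beta-1}\ge M_\beta$, the last of which satisfies $B\le2\sum M_\beta\le 2w$.

To make a draw, choose $z\in[B]$, $j\in[g]$ and $y\in[r^d]$ uniformly. Find the block with $B_{\beta-1}<z\le B_\beta$ by a $g$-ary search, which takes $O(h)$ steps. Let $i$ be its $j$-th constraint; the draw is blank if there is none. Count the number $\nu$ of earlier rays of the batch that violate $i$, so that $w_i=\bar w_ir^\nu$. Return $i$ if $z-B_{\beta-1}\le\bar w_i$ and $y\le r^\nu$. The probability of returning $i$ is $w_i/(Bgr^d)$, and $r^d\le g$. ∎

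### 3.3 The iteration

The set $S$ is selected by a tournament on a complete tree of height $h$, in which every internal node has $2g$ children.

*The leaves.* Let $m=4(d+1)16^hr$. A leaf makes $m$ sequences of $g^3$ draws, and forms its set from the first nonblank draw of each sequence that has one. It tests all subsets of size at most $d$ in parallel. A subset passes if its normals are independent, its multipliers are nonnegative for large $t$, and the resulting ray satisfies the whole set. A passing subset gives the ray of the set. If none passes, the set is infeasible. By Proposition 5.1(ii), a leaf takes $O(\log^2d)$ steps, $O(1)$ of them with tests.

*The internal nodes.* A node at height $i$ makes $g^{i+4}$ new draws. For the set $S$ of each child, it estimates the number of draws in $V(S)$ by Proposition 5.1(iii). The estimate lies between the true count and twice that count. The node adopts a set with the least estimate.

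Since $m^{d+1}=O_d(g^2)$, a leaf needs $O_d(g^7)$ processors, even if first nonblank draws are found by comparing all pairs. A node at height $i$ needs $O_d(g^{i+6})$. The whole tree therefore needs $O_d(g^{h+7})\le n$ processors. It takes $O(\log^2d)$ steps, $O(1)$ of them with tests.

### 3.4 Probabilistic analysis

**Proposition 3.4.** *Given any history, an iteration is unsuccessful with probability at most $e^{-g^h}$.*

*Proof:* Put $\phi_i=16^{i-h}/r$. We show by induction that the set of a node at height $i$ has $\phi>\phi_i$ with probability at most $e^{-g^i}$.

At a leaf, the probability that some sequence is entirely blank is at most $me^{-g/2}=o(1)$. Proposition 2.1(ii) and Markov's inequality then bound the probability in question by $1/4+o(1)<1/e$.

For $i\ge1$ the children are independent, so one of them has $\phi\le\phi_{i-1}$ except with probability $e^{-2g^i}$. Let $\mu=\alpha\phi_{i-1}g^{i+4}=\Omega(g^{i+1})$. By Proposition 5.1(i), except with probability $2ge^{-\mu/3}$, this child has count at most $2\mu$ and every child with $\phi>\phi_i$ has count above $8\mu$. None of the latter is then adopted. Finally, $e^{-2g^i}+2ge^{-\mu/3}\le e^{-g^i}$ for large $n$. ∎

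There are $O(d)$ batches, and $T_0e^{-g^h}\le e^{-n^{1-\epsilon}}$ for large $n$. Every output is certified, either by an infeasible subset or by a ray with no violated constraint. This establishes the upper bound.

**Theorem 3.5.** *Fix $0<\epsilon<1$ and $d\ge2$, and let $n$ be sufficiently large. A probabilistic algebraic CRCW PRAM with $p\ge n$ processors can solve linear programs with $d$ variables and $n$ constraints without ever giving a wrong answer. With probability at least $1-e^{-n^{1-\epsilon}}$ it stops within*
$$O\!\left(d^2\log^2d+d^{2+\epsilon}\,n/p\right)$$
*steps, among which sign tests are confined to $O(d^2)$ steps fixed in advance. The implied constants depend only on $\epsilon$.*

## 4. The lower bound

The hard systems consist of $\Theta(d)$ pools of constraints. Most constraints of a pool are decoys, and a secret key singles out the others. A few of those add up to an inequality that gives away the next key. These few are concealed among constraints that pass near a secret point, with $\Theta(d)$ different levels of accuracy. We show that a step of sign tests advances by at most one level. The pools share the coordinates of the secret point and have only $O(1)$ coordinates of their own, so $\Theta(d^2)$ levels fit into dimension $d$.

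Fix an integer $\kappa\ge1$, put $K=40\kappa$ and $k=22K$, and suppose $d\ge6(k+1)^2$. Define
$$L=\Big\lfloor \frac d{6(k+1)^2}\Big\rfloor,\quad D=\lfloor d/2\rfloor,\quad M=\lfloor D/22\rfloor,\quad \ell=\Big\lfloor \frac M{4\kappa}\Big\rfloor,\quad T=L\ell .$$
Then $K\le Lk\le M$, and $T\ge\gamma d^2/\kappa^3$ for an absolute constant $\gamma>0$.

We consider a deterministic machine with at most $n^\kappa$ processors that runs for $t$ steps, where $t\ge T$ is a constant. In this section the estimates $O(\cdot)$ and $o(\cdot)$ depend on $d,\kappa,t$, but not on the machine. *With high probability* means with probability $1-o(1)$. The objective function is zero, and the indices of the constraints are called *positions*.

### 4.1 Views

Regard each input cell as written in step 0 by an auxiliary processor, whose *view* is the name of that cell. The view of an ordinary processor starts as its index and grows by one entry per step:

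- After a sign test, the entry is the outcome.
- After a read, it is the view that the author of the cell's contents had just before writing.
- Otherwise, or if the cell was never written, it is empty.

A read sees only the writes of earlier steps. The *support* of a view is the set of positions whose cells it names.

By induction on the steps, a support has at most $2^t$ elements, and there are $n^{O(1)}$ possible views. A view determines the processor's integers and its next instruction. It also determines each real register as a quotient of polynomials of degree at most $2^t$ in the data of the support. Thus a sign test asks for the sign of a polynomial of degree at most $2^{t+1}$ in these data, and the polynomial depends only on the view.

### 4.2 Planted constraints

The next proposition says that no processor can collect many members of a rare planted set, provided that small parts of the set look like the background.

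**Proposition 4.1.** *Let $x_1,\dots,x_n$ be independent random constraints with distributions $\mu_u$. Let $Y\subseteq[n]$ and the constraints $(x'_u)_{u\in Y}$ be random and independent of $x$. Suppose that for all $W$ with $|W|\le2K$ and all measurable $E$,*
$$\operatorname{prob}\{W\subseteq Y,\ x'_W\in E\}\le O(n^{-|W|/10})\,\Big(\prod_{u\in W}\mu_u\Big)(E).\tag{1}$$
*Run the machine on the input that equals $x'$ on $Y$ and $x$ elsewhere. Then, with high probability, no support contains more than $K$ elements of $Y$.*

*Proof:* For $\xi\in\{0,1\}^n$, consider the input that has $x'_u$ where $\xi_u=1$ and $x_u$ elsewhere. A *marked view* is a view together with the bits $\xi_u$ of its support. Let $\mathcal F$ consist of the following functions of $\xi$.

(a) The marked view of each processor after each step.

(b) For a processor $P$ and a step $\nu$, list the pairs $(\nu',P')$ with $\nu'<\nu$, by decreasing $\nu'$ and then by priority. Each initial segment of the list gives one function. Its value is the marked view of $P$ before step $\nu$, together with that of the first writer in the segment, if any, to the cell that $P$ reads in step $\nu$.

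There are $O(n^{2\kappa})$ such functions. For fixed $x,x'$, they can be ordered so that each one either depends on at most one bit or is determined by at most two earlier ones.

Restrict $\xi$ to vanish outside $Y$. Suppose that $u\in Y$ lies in the support of a view when $\xi=1_Y$. Flipping $\xi_u$ changes this marked view, since $u$ either leaves the support or changes its mark. So if the conclusion fails, some $F\in\mathcal F$ depends on more than $K$ bits. The first such $F$ depends on exactly a set $W\subseteq Y$ with $K<|W|\le2K$.

In particular, $F$ depends on every bit of $W$ when all the other bits are 0. This event is determined by $x$ and $x'_W$. Let $\alpha(F,W)$ be its probability when $x'$ is instead an independent copy of $x$. By (1), the conclusion fails with probability at most
$$\sum_{F\in\mathcal F}\ \sum_{w=K+1}^{2K}O(n^{-w/10})\sum_{|W|=w}\alpha(F,W).\tag{2}$$

Let $x'$ now be an independent copy of $x$. Exchanging $x_u$ with $x'_u$ at a uniformly random set of positions preserves their distribution and merely relabels the marks. Hence $\alpha(F,W)$ is unchanged if the bits outside $W$ are fixed at random rather than at 0.

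For fixed $x,x'$, the value of $F$ can be encoded in $O(\log n)$ bits, each computed from $\xi$ by a constant-depth circuit of size $n^{O(1)}$. As in [18], use one gate for each processor, step and possible marked view. The outcome of a test is determined by the preceding marked view. A read gives a conjunction: the reader and the writer had specified marked views, and nobody earlier in the list had a view that writes to the same cell. The values in (b) are recognized by the same kind of conjunction.

Leave each bit free with probability $\theta=n^{-1/20}$, and fix the others at random. Let $\Gamma$ be the number of free bits on which $F$ still depends. By Proposition 5.3, $\Gamma=O(\log n)$ except with probability $n^{-2K}$. If all of $W$ is free, and $F$ depends on all of $W$ under a random completion of the other bits, then all of $W$ is counted in $\Gamma$. Therefore
$$\theta^w\sum_{|W|=w}\alpha(F,W)\le E\binom{\Gamma}{w}=O(\log^wn).$$
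It follows that (2) is $O(n^{2\kappa-(K+1)/20}\log^{2K}n)=o(1)$. ∎

### 4.3 The hard systems

Put $H=\lceil n^{1/10}\rceil$ and $\rho=n^{1/(2\ell)}$. A small number $\delta>0$, depending only on $n,d,\kappa,t$, will be fixed in Proposition 4.4. Random choices are uniform and independent unless stated otherwise.

The variables are $y\in R^D$, vectors $\pi_1,\dots,\pi_L\in R^k$, and matrices $X_1,\dots,X_{L+1}$ of order $k+1$. Their number is at most $d$. There are disjoint *pools* $U_1,\dots,U_L$ of $\lfloor(n-1)/(2L)\rfloor$ positions each.

**Keys and active positions.** Choose a *key* $s_j\in[H^2]^k$ for each pool, and a *tag* $(h_u,v_u)\in[H]^k\times[kH^3]$ for each pool position. The *active* positions of $U_j$ are
$$A_j=\{u\in U_j:\ h_u\cdot s_j=v_u\}.$$
Each pool position is active independently with probability $1/(kH^3)$. Choose an ordered $k$-element subset $J_j\subseteq A_j$, taking $J_j=\emptyset$ if $|A_j|<k$.

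The positions in $A_j\setminus J_j$ are called *ordinary*. Each receives a *level* $(j-1)\ell+i$, where $i\in[\ell]$ and $\operatorname{prob}\{i\ge m\}=\rho^{1-m}$ for $m\in[\ell]$.

Let $Q_u$ be the outer product of $(h_u,-v_u)$ with itself. Put
$$G_j=\frac1{2nk^2H^6}\sum_{u\in A_j}Q_u\quad(j\le L),\qquad G_{L+1}=0.$$
The entries of $G_j$ have absolute value at most $1/2$.

**The constraints.** A position $u\in U_j$ holds the constraint
$$f_u\cdot y+e_u\cdot\pi_j+\delta^{T+2}\,g_u\cdot X_{j+1}+Q_u\cdot X_j\ \ge\ b_u ,\tag{3}$$
where the dot between matrices is the entrywise inner product. The remaining positions hold, in a fixed order,
$$Q_u\cdot X_j\ge0\quad(u\in U_j,\ j\le L),\qquad\qquad G_1\cdot X_1\le0,\tag{4}$$
and copies of $0\ge0$.

For $u\notin J_j$, the entries of the triple $(f_u,e_u,g_u)$ are chosen from $[-1,1]$. For the first $k-1$ members of $J_j$ they are chosen from $[-\frac1{2k},\frac1{2k}]$. The last triple is determined by
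$$\sum_{u\in J_j}(f_u,e_u,g_u)=(0,0,-G_{j+1}),\tag{5}$$
and its entries also lie in $[-1,1]$.

Call a set of pool positions *partial* if it includes no nonempty $J_j$ entirely. Any $k-1$ triples of $J_j$ are a volume-preserving affine image of the first $k-1$. Hence:

> $(*)$ Given the tags, the keys and the sets $J_j$, the triples of a partial set have joint density $O(1)$ with respect to the uniform distribution.

**The right-hand sides.** Choose $z_1,\dots,z_T\in[0,1]^D$ and $\pi_1^*,\dots,\pi^*_L\in[0,1]^k$, and put $y_\tau=\sum_{i\le\tau}\delta^iz_i$. Let $X_j^*$ be $3k$ times the outer product of $(s_j,1)$ with itself, and let $X^*_{L+1}=0$. For $u\in U_j$ define
$$b_u=\begin{cases}
\text{a random number in }[-k,k]&\text{if $u$ is not active,}\\
f_u\cdot y_\lambda+e_u\cdot\pi_j^*-3D\delta^{\lambda+1}&\text{if $u$ is ordinary of level }\lambda,\\
f_u\cdot y_T+e_u\cdot\pi_j^*+\delta^{T+2}g_u\cdot X^*_{j+1}&\text{if }u\in J_j .
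\end{cases}$$
This defines a system $I^+$. The system $I^-$ is obtained by adding $\delta^{T+1}$ to the right-hand side of the first member of $J_L$.

**Proposition 4.2.** *If $\delta$ is small enough and all the $J_j$ are nonempty, then $I^+$ is feasible and $I^-$ is infeasible.*

*Proof:* Consider the point $(y_T,\pi^*,X^*)$. For $u\in U_j$ we have $Q_u\cdot X_j^*=3k(h_u\cdot s_j-v_u)^2$. This is 0 if $u$ is active and at least $3k$ otherwise. Hence $G_j\cdot X_j^*=0$, and (4) holds.

At an inactive position the left side of (3) is at least $2k-O(\delta)\ge b_u$. On $J_j$ there is equality. At an ordinary position of level $\lambda$, the slack is at least
$$3D\delta^{\lambda+1}-2D\delta^{\lambda+1}-O(\delta^{T+2})\ge0 .$$
So $I^+$ is feasible.

Suppose that $I^-$ has a solution. If $G_j\cdot X_j\le0$, then (4) forces $Q_u\cdot X_j=0$ for all $u\in A_j$. Summing (3) over $J_j$ and using (5), we obtain $G_{j+1}\cdot X_{j+1}\le0$ when $j<L$, and $0\ge\delta^{T+1}$ when $j=L$. Since $G_1\cdot X_1\le0$, induction yields a contradiction. ∎

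Call a family of vectors *separated* if each is at distance at least $1/H$ from the span of the others. The dual basis then has norms at most $H$. So if $O(1)$ vectors $f_u$ are separated, any system $f_u\cdot\zeta=\beta_u$ has a solution with
$$\|\zeta\|=O\big(H\max_u|\beta_u|\big).\tag{6}$$

**Proposition 4.3.** *With high probability, all of the following hold.*

(i) *Every $A_j$ has at least $n^{3/5}$ elements, and any $2K$ of the $h_u$ are linearly independent.*

(ii) *Any $2K$ of the $e_u$ are separated.*

(iii) *The vectors $f_u$ of any partial set of size at most $D/11$ are separated.*

*Proof:* The size of $A_j$ is binomial with mean $\Theta(n^{7/10})$, which gives the first claim.

Fix a subspace of $R^m$ of dimension less than $w$. A random point of $[H]^m$ lies in it with probability at most $H^{-(m-w+1)}$. A random point of $[-1,1]^m$ lies within distance $1/H$ of it with probability $O(H^{-(m-w+1)})$. If $m\ge11w$, then $n^wH^{-(m-w+1)}=o(1)$. The remaining claims follow from $(*)$ and a union bound, with $m=k$ or $m=D$. ∎

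### 4.4 Truncated systems

Let $\tau\in[T]$ and $j=\lceil\tau/\ell\rceil$. The *truncated system* $I_\tau$ is obtained from $I^+$ by replacing three kinds of right-hand sides.

(a) For $u\in J_i$ with $i<j$, replace $y_T$ by $y_\tau$ in the definition of $b_u$.

(b) For $u\in J_j$, and for ordinary $u\in A_j$ of level at least $\tau$, put $b_u=f_u\cdot y_\tau+e_u\cdot\pi_j^*-3D\delta^{\tau+1}$.

(c) For $u\in A_i$ with $i>j$, put $b_u=e_u\cdot\pi_i^*$.

Let $Y_j=J_j\cup A_{j+1}\cup\dots\cup A_L$. A view is *$\tau$-sparse* if its support contains at most $K$ elements of $Y_j$, and at most $M$ ordinary positions of $A_j$ of level at least $\tau$.

We first show that a test made from such a view cannot detect the truncation.

**Proposition 4.4.** *If $\delta$ is small enough, then with high probability the following holds for every $\tau$. Each sign test made from a possible $\tau$-sparse view has the same outcome on $I^+$, $I^-$ and $I_\tau$.*

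*Proof:* Let $\omega=(z_\tau,\pi^*_{j+1},\dots,\pi^*_L)$, and condition on all the other random choices. Then $\omega$ is uniform in a unit cube, and $I_\tau=I_\tau(\omega)$ is an affine function of $\omega$. Only right-hand sides of kinds (a)–(c) depend on $\omega$.

Each of the $n^{O(1)}$ possible tests becomes a polynomial of degree at most $2^{t+1}$ in $\omega$. By Proposition 5.4 there is a $\sigma>0$ such that, with high probability, each of these polynomials has constant sign within distance $\sigma$ of $\omega$. That proposition is uniform in the coefficients, so $\sigma$ depends only on $n,d,\kappa,t$. In particular, it does not depend on $\delta$.

Assume also the conclusions of Proposition 4.3. Let $I$ be $I^+$ or $I^-$, and let $W$ be the support of a $\tau$-sparse view. We shall find $\omega'$ with $\|\omega'-\omega\|=O(H\delta)$ such that $I_\tau(\omega')$ agrees with $I$ on $W$. Choosing $\delta$ to make this distance less than $\sigma$ then completes the proof.

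At a position of kind (c) in pool $i$, the right-hand side in $I$ is $e_u\cdot\pi^*_i+O(\delta)$. At most $K$ such positions lie in $W$. By (6), a change of size $O(H\delta)$ in each $\pi_i^*$ matches all of them.

For kinds (a) and (b), we change $z_\tau$ so that $y_\tau$ becomes $y_T+\zeta$. A position of kind (a) is then matched if $f_u\cdot\zeta=0$. By (5), it suffices to impose this on $k-1$ members of each $J_i$ with $i<j$. A position of kind (b) is matched if $f_u\cdot\zeta$ takes a prescribed value of size $O(\delta^{\tau+1})$.

The set $W$ has at most $M+K$ positions of kind (b), and at most $K<k$ of them lie in $J_j$. The equations are therefore indexed by a partial set of size at most $Lk+M\le D/11$. By (6) they have a solution with $\|\zeta\|=O(H\delta^{\tau+1})$. The change in $z_\tau$ is $\delta^{-\tau}(y_T-y_\tau+\zeta)$, which has norm $O(H\delta)$. ∎

Next we show that on a truncated system the machine never reaches the following level, however it spends its $t$ steps.

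**Proposition 4.5.** *Let $\tau<T$. With high probability, all the views that occur in the run on $I_\tau$ are $(\tau+1)$-sparse.*

*Proof:* We first prove that, with high probability,
$$\text{every support contains at most $K$ elements of } Y_j.\tag{7}$$
Condition on all the tags, on $s_1,\dots,s_j$, on $\pi^*_1,\dots,\pi^*_j$, on $z_1,\dots,z_\tau$, and on all the choices within the pools before $U_j$. By Proposition 4.3 we may assume that $|A_j|\ge n^{3/5}$ and that any $2K$ of the $h_u$ are independent.

Define a background $x$ as follows. The earlier pools and the positions outside the pools are already fixed. In $U_j$, generate the constraints as in $I_\tau$, but treat every active position as ordinary. In the later pools, treat every position as inactive. The $x_u$ are independent.

The system $I_\tau$ is distributed as an independent copy of this background, with the constraints of $I_\tau$ on $Y_j$ planted into it. Let $Y=Y_j$ if every family of at most $2K$ vectors $e_u$ with $u\in Y_j$ is separated, and let $Y=\emptyset$ otherwise. The second case has overall probability $o(1)$. By Proposition 4.1, it suffices to check (1).

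Let $|W|\le2K$. We may assume that $W$ consists of $w_0$ positions of $A_j$ and $w_1$ positions of later pools, since otherwise $W\subseteq Y$ is impossible. We expose the planted data in three steps.

1. *Positions.* The $w_0$ positions lie in $J_j$ with probability $O(n^{-3w_0/5})$. Independently, the $w_1$ positions are all active with probability at most $H^{-2w_1}$, because this imposes $w_1$ independent linear equations on the later keys.

2. *Triples.* Since $2K<k$, the set $W$ is partial. By $(*)$, its triples have conditional density $O(1)$ relative to the background.

3. *Right-hand sides.* On $J_j$, the number $b_u$ is the same function of the triple as for a background constraint of level at least $\tau$. Such a level has probability at least $\rho^{-\ell}=n^{-1/2}$, so we lose a factor of at most $n^{w_0/2}$. In a later pool $i$, the right-hand sides are $e_u\cdot\pi_i^*\in[-k,k]$. The Gram determinant of $w$ separated vectors is at least $H^{-2w}$, and sections of the unit cube have volume $O(1)$. Hence these right-hand sides have joint density $O(H^{w_1})$.

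The product of these factors is $O(n^{-w_0/10}H^{-w_1})=O(n^{-|W|/10})$. This proves (1), and with it (7).

If $\tau=j\ell$, then (7) finishes the proof, because $Y_{j+1}\cup A_{j+1}\subseteq Y_j$ and $K\le M$.

If $\tau<j\ell$, we must also bound the number of ordinary positions of $A_j$ of level above $\tau$. The system $I_\tau$ depends on a level $\lambda$ in this pool only through $\min(\lambda,\tau)$. Condition on these minima and on all the other choices. This fixes the run, while each level that is at least $\tau$ still exceeds $\tau$ independently with probability $1/\rho$. There are $O(n^\kappa)$ views in the run, with supports of size $O(1)$. The probability that one of them contains more than $M$ such positions is $O(n^\kappa\rho^{-M})=O(n^{-\kappa})$. ∎

### 4.5 Comparing the runs

**Proposition 4.6.** *If sign tests occur only in $T$ fixed steps $t_1<\dots<t_T$, then with high probability the runs on $I^+$ and $I^-$ have identical views.*

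*Proof:* The views before step $t_1$ do not depend on the input. The probability that one of their supports has more than $K$ active positions is $O(n^\kappa H^{-3K})=o(1)$. We may therefore assume that these views are 1-sparse, and that the conclusions of Propositions 4.4 and 4.5 hold for all $\tau$.

Let $I$ be $I^+$ or $I^-$. Suppose that all the views on $I$ before step $t_\tau$ are $\tau$-sparse. By Proposition 4.4, every test made on $I$ up to and including that step has the same outcome on $I_\tau$. By induction on the steps, the runs on $I$ and $I_\tau$ then have identical views before step $t_{\tau+1}$, or throughout if $\tau=T$. If $\tau<T$, these views are $(\tau+1)$-sparse by Proposition 4.5.

Induction on $\tau$ now shows that both runs have the same views as the run on $I_T$. ∎

The answer of the machine is determined by the views. By Propositions 4.2, 4.3 and 4.6, if the input is $I^+$ or $I^-$ with equal probability, the answer is correct with probability at most $1/2+o(1)$. Neither the input distribution nor the error term depends on the machine. We may thus average over the random choices of a probabilistic machine. Decreasing $\gamma$ if necessary, we arrive at the lower bound.

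**Theorem 4.7.** *There is an absolute constant $\gamma>0$ with the following property. Fix positive integers $\kappa$, $t$ and $d\ge\kappa^2/\gamma$, and let $n$ be sufficiently large. Consider a probabilistic algebraic CRCW PRAM with at most $n^\kappa$ processors that runs for $t$ steps, with its sign tests confined to at most $\gamma d^2/\kappa^3$ steps fixed in advance. Then there is a system of $n$ linear inequalities in $d$ variables whose feasibility it decides correctly with probability less than $2/3$.*

*In particular, such a PRAM needs time $\Omega(d^2/\kappa^3)$ to succeed with probability $2/3$ on every input.*

### Remarks

By Theorems 3.5 and 4.7, the optimal time with $n$ processors, or with any fixed power of $n$, is $d^{2+o(1)}$. Here $n$ tends to infinity first and $d$ afterwards. With $nd^\epsilon$ processors the two bounds differ by a factor $O(\log^2d)$, the time for one matrix inversion. We do not know whether this factor can be removed.

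The lower bound uses the algebraic model in Proposition 4.4. It makes no claim about machines that can round reals or read the bits of the input directly.

## 5. Appendix

We use the following published results.

**Proposition 5.1.**

(i) (Chernoff bounds.) *A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. One with mean at least $16\mu$ is at most $8\mu$ with probability at most $e^{-2\mu}$.*

(ii) (Csanky [5].) *The determinant and adjugate of a real $d\times d$ matrix can be computed without tests in $O(\log^2d)$ time by $d^{O(1)}$ processors.*

(iii) (Goldberg and Zwick [7]; see [11, Proposition 2.6].) *Fix $\eta>0$. Given nonnegative $O(\log m)$-bit integers $M_1,\dots,M_m$, a deterministic CRCW PRAM with $O(m^{1+\eta})$ processors computes, in constant time, integers $0=B_0,\dots,B_m$ with $B_i-B_{i-1}\ge M_i$ and $B_m\le2\sum M_i$.*

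(iv) (Lotti and Romani [13].) *For every $\epsilon>0$ there are integers $q\ge1$ and $a\ge2$, and a bilinear algorithm, that multiplies an $a^q\times a$ matrix by an $a\times a$ matrix with at most $a^{q+1+\epsilon}$ multiplications.*

(v) (Håstad's switching lemma [9], in its decision-tree form.) *Leave each variable of a DNF or CNF of width $w$ free independently with probability $\theta$, and fix the others uniformly at random. The resulting function has decision-tree depth at least $s$ with probability at most $(5\theta w)^s$.*

Part (iii) is stated in [11] for $(\log m)$-bit integers. Our version follows by splitting the integers into $O(1)$ digits.

**Proposition 5.2.** *For fixed $\epsilon>0$ and large $n$, an $n\times(d+1)$ matrix can be multiplied by a $(d+1)\times2d$ matrix, without tests, by $p\ge n$ processors in $O(\log d+d^{1+\epsilon}n/p)$ time.*

*Proof:* Take the least $j$ with $a^j\ge2d$, pad with zeros, and split the rows into groups of $a^{qj}$. Apply Proposition 5.1(iv) recursively to each group, to depth $j$. Depth $i$ of the recursion uses $O(a^{(q+1+\epsilon)i}a^{(q+1)(j-i)})$ operations. The sum over $i$ is $O(a^{(q+1+\epsilon)j})$, which is $O(d^{1+\epsilon})$ per row. The operations form a fixed circuit with $O(\log d)$ layers, and each layer is divided evenly among the processors. ∎

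**Proposition 5.3.** *Consider a Boolean circuit of unbounded fan-in, constant depth and size $n^{O(1)}$. Leave each input free independently with probability $n^{-1/20}$, and fix the others at random. For every constant $A$, the output depends on $O(1)$ free inputs except with probability $n^{-A}$.*

*Proof:* Let $\Delta$ be the depth. Apply the restriction in $\Delta$ rounds, each with $\theta=n^{-1/(20\Delta)}$. If the inputs of a gate have decision trees of depth at most $s$, then the gate is a DNF or CNF of width $s$. By Proposition 5.1(v), after the next round it too has such a tree, except with probability $(5\theta s)^s$. A large constant $s$ permits a union bound over all gates. A tree of depth $s$ involves fewer than $2^s$ variables. ∎

**Proposition 5.4.** *For all $m$, $\Delta$ and $\eta>0$ there is a $\sigma>0$ with the following property. If $P$ is any real polynomial of degree at most $\Delta$ in $m$ variables, and $\omega$ is uniform in $[0,1]^m$, then with probability at least $1-\eta$ the sign of $P$ is constant within distance $\sigma$ of $\omega$.*

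*Proof:* The claim is trivial for $P=0$, so scale the coefficient vector of $P$ to length 1. There is a $\beta>0$ such that $\operatorname{prob}\{|P(\omega)|\le\beta\}\le\eta$ for all such $P$. Otherwise, by compactness, a sequence of counterexamples with $\beta\to0$ would have a nonzero limit polynomial that vanishes on a set of measure at least $\eta$, which is impossible. The normalized polynomials have a common Lipschitz constant $C>0$ on $[-1,2]^m$. Take $\sigma=\min(1,\beta/C)$. ∎
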